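# Compressed Secret Key Agreement from Nearly Identical Sources

Claude

*Autonomous unpublished manuscript*

### The Entropy Cost of Compressing Before Discussion

**Abstract.** In compressed secret key agreement, users compress their sources separately before any public discussion. If the sources are identical, all the retained entropy can be turned into a key. We ask how much additional entropy must be retained when the sources are only nearly identical. For two scalar Gaussian users, this excess is determined up to a universal constant factor, at every correlation and every key rate below capacity. For a fixed number of scalar Gaussian users and a fixed key rate, it has order $\sqrt{\epsilon\ln(1/\epsilon)}$ as $\epsilon\to0$, where $1-\epsilon$ is the smallest squared correlation. Two users who need not compress require only $O(\epsilon)$ discussion, so the duality bound that Chan suggested might be tight for Gaussian sources has an unbounded gap. The converse is a dimension-free entropy inequality for Gaussian quantizers. For finite sources that disagree with probability $O(p)$, the excess is $(c+o(1))\,p\ln(1/p)$, where $c$ is the value of an explicit linear program. This last result assumes that first-order disagreements involve only two symbols, as is the case for two users, for binary alphabets and for independent observation noise.

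## 1 Introduction

Users who observe correlated sources can generate a secret key by discussing in public [1, 7, 16]. Chan [3] added a step to this problem: each user first compresses its own source, and the joint entropy rate of the compressed sources may not exceed $\alpha$. The largest key rate is the *compressed secrecy capacity* $\tilde C_{\mathrm S}(\alpha)$. It is also the largest rate of multivariate mutual information that separate compression can keep within this entropy budget.

Chan showed that $\tilde C_{\mathrm S}(\alpha)\le\alpha$, with equality up to the Gács–Körner common information [10]. An arbitrarily small amount of noise, however, can reduce the common information to zero. This work asks what then becomes of the equality. How much entropy beyond $\gamma$ must users with nearly identical sources retain in order to obtain a key of rate $\gamma$?

As an illustration, let two users observe standard Gaussian variables with correlation $\rho=\sqrt{1-\epsilon}$. If each keeps the sign of its sample, the signs differ with probability about $\sqrt\epsilon/\pi$. The users get almost one key bit, and their joint entropy exceeds the key rate by an amount of order $\sqrt\epsilon\ln(1/\epsilon)$. For a converse, one has the duality bound [3, Theorem 1]
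$$\tilde C_{\mathrm S}(\alpha)\le C_{\mathrm S}\big(\alpha-\tilde C_{\mathrm S}(\alpha)\big),\tag{1}$$
where $C_{\mathrm S}(R)$ is the secrecy capacity with discussion rate $R$ and no compression. A key bit needs only $O(\epsilon)$ discussion [22], so (1) permits an excess of order $\epsilon$. It was suggested in [3, Section 6] that (1) may be tight for Gaussian sources. We show that neither order is correct, and that the answer is $\sqrt{\epsilon\ln(1/\epsilon)}$.

Exact results are known when the correlation consists of common parts: pairwise independent networks were solved in [3], and compression is optimal for all hypergraphical sources [4]. The Gaussian case is solved when only one of two users compresses [17]. When both compress, the problem is the sum-rate case of the biclustering problem of Pichler, Piantanida and Matz [18]. Its inner bound goes back to Han [11], and its outer bound has the Berger–Tung form. Dikshtein, Ordentlich and Shamai [8] studied the inner bound and showed that Gaussian test channels do not always optimize it. That long random codes handle nearly common components poorly was observed in [21, 19]. The probability that separately computed strings agree exactly was bounded in [23, 2]. Such bounds do not settle our question, because two long strings can differ with high probability and still have a small conditional entropy rate.

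Our converse says that any finite-valued functions $F$ and $G$ of the two Gaussian sequences, of any block length, satisfy
$$H(F|G)+H(G|F)\ \ge\ \tfrac18\sqrt{\epsilon\ln(1/\epsilon)}\;H(F).\tag{2}$$
The order $\sqrt\epsilon$ comes from an entropy version of the rotation argument of Kindler, Kirshner and O'Donnell [12]. The logarithm is the main difficulty, and the outer bound of [18] does not detect it (Remark 1). We obtain it by bounding from below the information in a second output of the same quantizer, at all noise levels at once. A matching scheme applies the randomized rounding of Kindler, O'Donnell, Rao and Wigderson [13] to blocks of length proportional to $\ln(1/\epsilon)$. For finite sources whose disagreements involve two symbols to first order, we find the exact leading constant. There, the symbol-by-symbol scheme of [3, Theorem 3] is asymptotically optimal.

Section 2 formulates the question and Section 3 collects known tools. The Gaussian converse is proved in Section 4. Section 5 contains the main results, and Section 6 discusses what remains open.

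## 2 Problem Formulation

Logarithms are natural, and $I(\cdot\wedge\cdot)$ denotes mutual information. There is a set $V=\{1,\dots,m\}$ of $m\ge2$ users and a memoryless source $Z_V=(Z_i\mid i\in V)$. A *compression* of block length $n$ consists of finite-valued variables
$$\tilde Z_i=\zeta_i(U_i,Z_i^n),\qquad i\in V,$$
where the private variables $U_i$ are independent of each other and of the source. Its multivariate mutual information is
$$I(\tilde Z_V):=\min_{\mathcal P}\frac1{|\mathcal P|-1}\Big[\sum_{C\in\mathcal P}H(\tilde Z_C)-H(\tilde Z_V)\Big],$$
where $\mathcal P$ ranges over partitions of $V$ into at least two parts.

By [3, Propositions 1 and 2], $\tilde C_{\mathrm S}$ is continuous, non-decreasing and concave. The region $\{(\alpha,\gamma):0\le\gamma\le\tilde C_{\mathrm S}(\alpha)\}$ is the closure of the set of non-negative pairs for which some compression satisfies
$$H(\tilde Z_V)\le n\alpha,\qquad I(\tilde Z_V)\ge n\gamma.\tag{3}$$
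We use only this description of the capacity.

**Definition 1.** The *excess entropy* at key rate $\gamma\ge0$ and the *mutual information per bit* are
$$\Delta(\gamma):=\inf\{\alpha-\gamma\mid\tilde C_{\mathrm S}(\alpha)\ge\gamma\},\qquad\kappa:=\sup_{\alpha>0}\frac{\tilde C_{\mathrm S}(\alpha)}\alpha.$$

The function $\Delta$ determines $\tilde C_{\mathrm S}$. It is non-negative and convex, with $\Delta(0)=0$. Hence
$$\frac{\Delta(\gamma)}\gamma\ \text{ is non-decreasing, and }\ \lim_{\gamma\downarrow0}\frac{\Delta(\gamma)}\gamma=\frac1\kappa-1.\tag{4}$$

**Example 1.** Let $Z_1$ be a uniform bit, and let $Z_2$ be obtained by flipping it with probability $p<1/2$. With $h_{\mathrm b}$ the binary entropy function, the uncompressed source has entropy $\ln2+h_{\mathrm b}(p)$ and mutual information $\ln2-h_{\mathrm b}(p)$. Keeping a fraction of the samples gives
$$\Delta(\gamma)\le\frac{2h_{\mathrm b}(p)}{\ln2-h_{\mathrm b}(p)}\,\gamma\qquad\text{for }\gamma\le\ln2-h_{\mathrm b}(p).$$
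Example 2 will show that no block code improves the leading term as $p\to0$.

## 3 Preliminaries

### 3.1 Omniscience

Write $r(C):=\sum_{i\in C}r_i$. By [7, 5], the difference $H(\tilde Z_V)-I(\tilde Z_V)$ equals the rate of communication for omniscience,
$$R_{\mathrm{CO}}:=\min\{r(V)\mid r(V\setminus C)\ge H(\tilde Z_V|\tilde Z_C)\ \text{ for all }\emptyset\ne C\subsetneq V\}.\tag{5}$$
Let $d(F,G):=H(F|G)+H(G|F)$. For two users, $R_{\mathrm{CO}}=d(\tilde Z_1,\tilde Z_2)$.

**Lemma 1.**

(a) Every compression satisfies, for all $i,j\in V$,
$$I(\tilde Z_V)\le H(\tilde Z_j),\qquad H(\tilde Z_i|\tilde Z_j)\le R_{\mathrm{CO}}\le\sum_{l=2}^md(\tilde Z_1,\tilde Z_l).$$

(b) If $\Delta(\gamma)<\infty$ and $\delta>0$, some compression has $I(\tilde Z_V)\ge n(\gamma-\delta)$ and $R_{\mathrm{CO}}\le n(\Delta(\gamma)+\delta)$.

(c) Let a compression of block length $n$ be drawn at random, independently of the source, and let $\mathbb E$ average over this choice. Its outputs may be countably valued, provided $\mathbb EH(\tilde Z_V)<\infty$. If $\mathbb EI(\tilde Z_V)\ge n\gamma$, then $n\Delta(\gamma)\le\mathbb ER_{\mathrm{CO}}$.

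*Proof.* Feasible rates in (5) are non-negative, so $R_{\mathrm{CO}}\ge H(\tilde Z_V|\tilde Z_j)$. This gives the first two inequalities in (a). For the third, note that $r_1=\max_lH(\tilde Z_1|\tilde Z_l)$ and $r_l=H(\tilde Z_l|\tilde Z_1)$ for $l\ge2$ are feasible by the chain rule.

Part (b) follows from (3). For (c), truncating the outputs shows that almost every realization of $\frac1n(H(\tilde Z_V),I(\tilde Z_V))$ lies in the closed convex region under $\tilde C_{\mathrm S}$. Its mean therefore lies there too, and $\Delta$ is non-decreasing. ∎

### 3.2 Two-user case

If $W-Z_1-Z_2$ is a Markov chain, one-way discussion at rate $I(W\wedge Z_1|Z_2)$ yields key rate $I(W\wedge Z_2)$ [6, 22]. For a Gaussian pair with correlation $\rho$, put $\epsilon=1-\rho^2$ and $I_*=I(Z_1\wedge Z_2)=\frac12\ln\frac1\epsilon$. A Gaussian $W$ gives $C_{\mathrm S}(R_1(\gamma))\ge\gamma$ for $0\le\gamma<I_*$, where
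$$R_1(\gamma):=-\frac12\ln\Big(1-\frac{e^{2\gamma}-1}{e^{2I_*}-1}\Big),\quad\text{that is,}\quad e^{-2\gamma}=\epsilon+\rho^2e^{-2(\gamma+R_1(\gamma))}.\tag{6}$$

We also use Han's inner bound [11], in the form given in [18]. Let $W_1-Z_1-Z_2-W_2$ be a Markov chain on finite alphabets, and let $\delta>0$. Then some compression has $H(\tilde Z_i)\le n(I(W_i\wedge Z_i)+\delta)$ for $i=1,2$ and $I(\tilde Z_1\wedge\tilde Z_2)\ge n(I(W_1\wedge W_2)-\delta)$. Consequently,
$$\Delta\big(I(W_1\wedge W_2)\big)\le I(W_1\wedge Z_1)+I(W_2\wedge Z_2)-2I(W_1\wedge W_2).\tag{7}$$

This also holds for a centered Gaussian pair with $W_i=Z_i+N_i$ and independent Gaussian noises. To see this, round $Z_i$ towards zero on a finite grid, add $N_i$, and quantize the sum. The first two terms in (7) do not increase, by the Gaussian channel capacity formula. The remaining mutual information is lower semicontinuous as the grids are refined and enlarged.

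### 3.3 Information along a Brownian motion

Let $(B_s)_{0\le s\le1}$ be a standard Brownian motion in $\mathbb R^n$, and let $F$ be the finite-valued output of a channel with input $B_1$. Discard output values of probability zero. For $s<1$, define
$$p_s(f|x):=\Pr(F=f\mid B_s=x),\qquad u_s:=\nabla\ln p_s(F|B_s),\qquad J(s):=\mathbb E|u_s|^2,$$
where gradients are taken in $x$ and $|\cdot|$ is the Euclidean norm.

The function $p_s(f|\cdot)$ is a Gaussian smoothing of a $[0,1]$-valued function. It is therefore smooth and positive, and Cauchy–Schwarz gives $|\nabla p_s|^2\le p_s/(1-s)$. In particular, $J$ is finite and continuous on $[0,1)$. Since $p_s(f|B_s)$ is a martingale, Itô's formula applied to $\sum_fp_s\ln p_s$ gives
$$I(F\wedge B_t)=\frac12\int_0^tJ(s)\,ds,\qquad0\le t<1.\tag{8}$$
This is the standard representation of entropy by the Föllmer drift; see [14].

## 4 Multi-letter Converse

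Throughout this section, $(X,Y)$ consists of $n$ independent standard Gaussian pairs with correlation $\rho\in(0,1)$, and $\epsilon=1-\rho^2$. The variables $F$ and $G$ are finite-valued, and $F-X-Y-G$ is a Markov chain.

For $t\in[0,1)$, let $X'$ be another standard Gaussian vector, jointly Gaussian with $X$ and with coordinatewise correlation $t$. Pass $X'$ through an independent copy of the channel $P_{F|X}$ to obtain $F'$, and define
$$\sigma(t):=H(F'|F).$$
We bound this quantity from above and from below. The upper bound adapts the subadditivity of rotation sensitivity [12].

**Lemma 2.** For $0\le t\le1-\epsilon$,
$$\sigma(t)\le a\sqrt{1-t},\qquad\text{where }a:=2d(F,G)/\sqrt\epsilon.$$

*Proof.* Write $\rho=\cos\theta$ and $t=\cos\varphi$ with $\theta,\varphi\in(0,\pi/2]$. To each unit vector $b\in\mathbb R^3$, attach $\sum_{j=1}^3b_jN_j$, where the $N_j$ are independent standard Gaussian vectors in $\mathbb R^n$. The correlation of two such vectors is the cosine of the corresponding angle.

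If $\varphi\le2\theta$, there is a spherical triangle with sides $\theta,\theta,\varphi$. We can therefore couple $X,Y,X'$ so that both $(F,G)$ and $(F',G)$ have the original joint law. Then
$$H(F'|F)\le H(G|F)+H(F'|G)=d(F,G).$$
In general, divide an arc of length $\varphi$ into $\lceil\varphi/(2\theta)\rceil$ equal pieces and use an independent copy of $P_{F|X}$ at each endpoint. The chain rule gives $\sigma(t)\le\lceil\varphi/(2\theta)\rceil d(F,G)$.

Finally, $\theta\ge\sqrt\epsilon$ and $\varphi\le\frac\pi2\sqrt{1-t}$. When $1-t\ge\epsilon$, the ceiling is thus at most $2\sqrt{(1-t)/\epsilon}$. ∎

For the lower bound, identify $X$ with $B_1$ and use the notation of Section 3.3.

**Lemma 3.** For $0\le t<1$,
$$\int_0^tJ(s)^2\,ds\le4J(t)\,\sigma(t).$$

*Proof.* Run the Brownian motion until time $t$, and continue it in two independent ways. The endpoints have correlation $t$. Thus $F$ and $F'$ can be taken to be conditionally independent given the path up to $t$, each with law $p_t(\cdot|B_t)$. For $s\le t$, put $u'_s:=\nabla\ln p_s(F'|B_s)$.

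We first show that $u_s$ and $u'_s$ are close if $\sigma(t)$ is small. For $s<t$, let
$$q_s(f,f'|x):=\Pr(F=f,F'=f'\mid B_s=x),\qquad w_s:=\nabla\ln q_s(F,F'|B_s).$$
Since $\sum_{f'}\nabla q_s(f,f'|x)=\nabla p_s(f|x)$, we have $\mathbb E[w_s|F,B_s]=u_s$. Likewise, $\mathbb E[w_s|F',B_s]=u'_s$. Therefore
$$\mathbb E|w_s-u_s|^2=\mathbb E|w_s-u'_s|^2=\mathbb E|w_s|^2-J(s),$$
and so $\mathbb E|u_s-u'_s|^2\le4(\mathbb E|w_s|^2-J(s))$.

For $t'<t$, apply (8) both to $F$ and to the pair $(F,F')$, the latter with time horizon $t$. Subtracting gives
$$\sigma(t)\ge I(F'\wedge B_{t'}|F)=\frac12\int_0^{t'}\big(\mathbb E|w_s|^2-J(s)\big)\,ds.$$
Letting $t'\uparrow t$, we obtain
$$\int_0^t\mathbb E|u_s-u'_s|^2\,ds\le8\sigma(t).\tag{9}$$

Next, we show that $u_s$ and $u'_s$ cannot be too close. Gaussian smoothing commutes with the gradient, so $\mathbb E[\nabla p_t(f|B_t)\mid B_s]=\nabla p_s(f|B_s)$. Hence
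$$\mathbb E\langle u_s,u_t\rangle=\sum_f\mathbb E\big\langle\nabla\ln p_s(f|B_s),\nabla p_t(f|B_t)\big\rangle=J(s).$$
Given the path up to $t$, the vector $u_t$ is independent of $F'$ and has mean $\sum_f\nabla p_t(f|B_t)=0$. Thus $\mathbb E\langle u'_s,u_t\rangle=0$ for all $s\le t$. By symmetry between $F$ and $F'$,
$$\mathbb E\langle u_s-u'_s,\,u_t-u'_t\rangle=2J(s),\qquad\mathbb E|u_t-u'_t|^2=2J(t).$$
Cauchy–Schwarz now gives $2J(s)^2\le J(t)\,\mathbb E|u_s-u'_s|^2$. Integrate over $s$ and apply (9). ∎

Together, the two lemmas give a differential inequality. Its solution would blow up before time $1-\epsilon$ if $H(F)$ were too large.

**Theorem 1.** For every block length $n$ and every $v\in(\epsilon,1]$,
$$H(F)\le\frac n2\ln\frac1v+8\,d(F,G)\sqrt{\frac{v/\epsilon}{\ln(v/\epsilon)}}.\tag{10}$$
In particular, $v=1$ gives (2).

*Proof.* Put $\ell:=\ln(v/\epsilon)$ and $t_0:=1-\sqrt{v\epsilon}$, so that $1-v<t_0<1-\epsilon$. Let $M(t):=\int_0^tJ(s)^2ds$. Squaring Lemma 3 and applying Lemma 2,
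$$M(t)^2\le16a^2(1-t)\,M'(t)\qquad\text{for }t\le1-\epsilon.$$
If $M(t_0)>0$, then $a>0$ and
$$\frac1{M(t_0)}\ge\int_{t_0}^{1-\epsilon}\frac{M'(t)}{M(t)^2}\,dt\ge\frac1{16a^2}\ln\frac{1-t_0}\epsilon=\frac\ell{32a^2}.$$
So $M(t_0)\le32a^2/\ell$ in every case. By (8),
$$H(F)=I(F\wedge B_{1-v})+\frac12\int_{1-v}^{t_0}J(s)\,ds+H(F|B_{t_0}).$$

The first term is at most $I(B_1\wedge B_{1-v})=\frac n2\ln\frac1v$. By Cauchy–Schwarz, the second is at most $\frac12\sqrt{vM(t_0)}\le\sqrt8\,a\sqrt{v/\ell}$. For the third, use the coupling in Lemma 3 at time $t_0$:
$$H(F|B_{t_0})=H(F'|B_{t_0},F)\le\sigma(t_0)\le a\sqrt v\,e^{-\ell/4}\le a\sqrt{v/\ell}.$$
Since $(\sqrt8+1)a\le8d(F,G)/\sqrt\epsilon$, the result follows. ∎

*Remark 1.* The outer bound in [18] admits compression rates $I(W_i\wedge Z_i)$ together with mutual information rate
$$I(W_1\wedge Z_1)+I(W_2\wedge Z_2)-I(W_1,W_2\wedge Z_1,Z_2),$$
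subject only to the chains $W_1-Z_1-Z_2$ and $Z_1-Z_2-W_2$. For a standard Gaussian pair, take $W_i=Z_i+N_i$, with standard Gaussian noises of correlation $1-\sqrt\epsilon$. Then $I(W_i\wedge Z_i)=\frac12\ln2$. Passing to sums and differences gives
$$I(W_1,W_2\wedge Z_1,Z_2)=\frac12\ln\Big(1+\frac{1+\rho}{2-\sqrt\epsilon}\Big)+\frac12\ln\Big(1+\frac{1-\rho}{\sqrt\epsilon}\Big)=\frac12\ln2+O(\sqrt\epsilon).$$
That bound therefore permits a key rate near $\frac12\ln2$ with excess $O(\sqrt\epsilon)$. Theorem 1 excludes this for small $\epsilon$.

## 5 Main Results

Let $Z_1,\dots,Z_m$ be jointly Gaussian scalars with positive variances and correlations $\rho_{ij}$. Define
$$\epsilon:=\max_{i\ne j}(1-\rho_{ij}^2),\qquad I_*:=\min_{i\ne j}I(Z_i\wedge Z_j)=\frac12\ln\frac1\epsilon,$$
and assume $0<\epsilon<1$. For $0<\gamma<I_*$, put
$$\Psi(\gamma):=(e^\gamma-1)\,e^{-I_*}\sqrt{I_*-\gamma}.$$

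**Theorem 2.** For such a source,
$$\Delta(\gamma)\ge\Psi(\gamma)/31\qquad\text{if }0<\gamma<I_*,\tag{11}$$
$$\Delta(\gamma)\le155(m-1)\Psi(\gamma)\qquad\text{if }0<\gamma\le I_*-7-2\ln(m-1).\tag{12}$$
In particular, for fixed $m$ and $\gamma>0$, we have $\Delta(\gamma)=\Theta\big(\sqrt{\epsilon\ln(1/\epsilon)}\big)$ as $\epsilon\to0$.

*Proof.* We may standardize the variables and change their signs.

*Converse.* Apply Theorem 1 to a least correlated pair of users, with $v=e^{-2\beta}$ and $\beta=\max\{\gamma-1,0\}$. By Lemma 1(a), $H(F)\ge I(\tilde Z_V)$ and $d(F,G)\le2R_{\mathrm{CO}}$. Lemma 1(b) then gives
$$\min\{\gamma,1\}=\gamma-\beta\le16\,\Delta(\gamma)\,\frac{e^{I_*-\beta}}{\sqrt{2(I_*-\beta)}}.$$
Now $\min\{\gamma,1\}e^\beta\ge(e^\gamma-1)/e$ and $16e/\sqrt2<31$. This proves (11).

*Construction.* The rounding below is a variant of the one in [13], with correlated sampling done by exponential variables as in [15]. For $x\in\mathbb R$ and $w\in\mathbb Z$, let $\psi_x(w)=\cos(\pi(x-w)/2)$ if $|x-w|\le1$, and let $\psi_x(w)=0$ otherwise. Then $x\mapsto\psi_x$ is a curve of speed $\pi/2$ on the unit sphere of $\ell^2(\mathbb Z)$.

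For $x\in\mathbb R^n$ and $w\in\mathbb Z^n$, put $\psi_x(w)=\prod_j\psi_{x_j}(w_j)$. Applying $1-\prod_jc_j\le\sum_j(1-c_j)$ to the coordinate inner products $c_j\in[0,1]$ shows that $\|\psi_x-\psi_y\|_2\le\frac\pi2|x-y|$. The probability distributions $k_x:=\psi_x^2$ therefore satisfy
$$\|k_x-k_y\|_1\le\|\psi_x-\psi_y\|_2\,\|\psi_x+\psi_y\|_2\le\pi|x-y|.$$

Let $Q=(E_w)_{w\in\mathbb Z^n}$ be independent unit exponential variables, and define
$$\zeta(x):=\arg\min_{w:\,k_x(w)>0}E_w/k_x(w).$$
Then $\|\zeta(x)-x\|_\infty\le1$. If $k_x(w)k_y(w)>0$, integrating over $E_w$ gives
$$\Pr(\zeta(x)=\zeta(y)=w)=\Big[\sum_{w'}\max\Big\{\frac{k_x(w')}{k_x(w)},\frac{k_y(w')}{k_y(w)}\Big\}\Big]^{-1}\ge\frac{\min\{k_x(w),k_y(w)\}}{\sum_{w'}\max\{k_x(w'),k_y(w')\}}.$$
Summing over $w$,
$$\Pr(\zeta(x)\ne\zeta(y))\le\|k_x-k_y\|_1\le\pi|x-y|.\tag{13}$$

Choose signs so that $\rho_{1i}\ge0$ for all $i$, and set
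$$g:=\max\{\gamma,1\},\qquad\lambda:=I_*-g,\qquad\eta:=e^{-\lambda},\qquad n:=\lceil\lambda\rceil.$$
The hypothesis in (12) gives $\lambda\ge6+2\ln(m-1)$. User $i$ keeps $\tilde Z_i=\zeta(e^gZ_i^n)$. This is a random compression as in Lemma 1(c). Its outputs have finite entropy, because they are lattice points within bounded distance of Gaussian vectors.

*Excess entropy.* Fix $i\ge2$, and put $D=\tilde Z_i-\tilde Z_1$ and $\xi=e^g(Z_i^n-Z_1^n)$. Since $1-\rho_{1i}\le\epsilon$,
$$\mathbb E|\xi|^2\le2n\eta^2,\qquad\|D\|_1\le2n+\sqrt n\,|\xi|.$$
Define a sub-probability distribution on $\mathbb Z^n$ by $\nu(0)=1-\eta$ and $\nu(z)=\eta\,3^{-n}2^{-\|z\|_1}$ for $z\ne0$. By (13),
$$H(D)\le\mathbb E\ln\frac1{\nu(D)}\le2\eta+\mathbb E\Big[\pi|\xi|\big(\lambda+n\ln12+\sqrt n\,|\xi|\ln2\big)\Big]\le20\,\eta\,n^{3/2},$$
where the last step uses $\lambda\le n$ and $\eta\le1/e$.

Both $H(\tilde Z_i|\tilde Z_1,Q)$ and $H(\tilde Z_1|\tilde Z_i,Q)$ are at most $H(D)$. Lemma 1(a) and $n\le2\lambda$ give
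$$\tfrac1n\mathbb ER_{\mathrm{CO}}\le57(m-1)\sqrt\lambda\,e^{-\lambda}\le57\sqrt6\,e^{-6}<\tfrac12.\tag{14}$$

*Key rate.* Given $\tilde Z_1$, the vector $e^gZ_1^n$ lies in a cube of side $2$. Comparing differential entropies,
$$H(\tilde Z_1|Q)\ge I(\tilde Z_1\wedge Z_1^n|Q)\ge n\big(g+\tfrac12\ln(2\pi e)-\ln2\big)>n\big(g+\tfrac12\big).$$
With (14), this gives $\mathbb EI(\tilde Z_V)\ge ng$. By Lemma 1(c) and (4),
$$\Delta(\gamma)\le\frac\gamma g\,\Delta(g)\le57(m-1)\,\frac\gamma g\,e^g\,e^{-I_*}\sqrt{I_*-\gamma}.$$
Finally, $\gamma e^g/g\le e(e^\gamma-1)$ and $57e<155$. ∎

For two users, the restriction in (12) can be removed by adding the one-way discussion rate $R_1$ from (6).

**Theorem 3.** There is a universal constant $K$ such that every pair of jointly Gaussian scalars with $0<|\rho|<1$ satisfies
$$\tfrac1{32}\big(R_1(\gamma)+\Psi(\gamma)\big)\le\Delta(\gamma)\le K\big(R_1(\gamma)+\Psi(\gamma)\big)\qquad\text{for all }0<\gamma<I(Z_1\wedge Z_2).$$

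*Proof.* In the notation of Section 4, the conditional entropy power inequality [9] gives
$$e^{-2I(F\wedge Y)/n}\ge\epsilon+\rho^2e^{-2I(F\wedge X)/n}.$$
By (6) and the monotonicity of $R_1$,
$$d(F,G)\ge H(F|Y)\ge I(F\wedge X)-I(F\wedge Y)\ge nR_1\big(\tfrac1nI(F\wedge Y)\big)\ge nR_1\big(\tfrac1nI(F\wedge G)\big).$$
Hence $\Delta\ge R_1$ by Lemma 1(b). Together with (11), this proves the lower bound.

If $I_*-\gamma\ge7$, the upper bound follows from (12). For the other case, we first bound $\Delta$ at an arbitrary rate $\gamma\in(0,I_*)$. Apply (7) with Gaussian test channels whose squared input–output correlation is $c=\sqrt{(1-e^{-2\gamma})/\rho^2}$. Then $I(W_1\wedge W_2)=\gamma$, and by (6),
$$2I(W_i\wedge Z_i)=\ln\frac1{1-c}\le\ln\frac2{1-c^2}=2\gamma+2R_1(\gamma)+\ln2.$$
Therefore
$$\Delta(\gamma)\le2R_1(\gamma)+\ln2\qquad\text{for }0<\gamma<I_*.\tag{15}$$

Now suppose $I_*-\gamma<7$. By (6) and the concavity of $1-e^{-2x}$,
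$$2R_1(\gamma)\ge\frac{e^{2\gamma}-1}{e^{2I_*}-1}=e^{-2(I_*-\gamma)}\,\frac{1-e^{-2\gamma}}{1-e^{-2I_*}}\ge e^{-14}\,\frac\gamma{I_*}.\tag{16}$$
If $\gamma\ge I_*/2$, then (16) bounds $R_1(\gamma)$ below by a universal constant, and (15) suffices. Otherwise, note that $R_1(I_*/2)\le\frac12\ln2$, so $\Delta(I_*/2)\le2\ln2$ by (15). Then (4) gives $\Delta(\gamma)\le(4\ln2)\gamma/I_*$, and (16) completes the proof. ∎

**Corollary 1.** For a pair of jointly Gaussian scalars, as $\epsilon=1-\rho^2\to0$,
$$1-\kappa=\Theta\big(\sqrt{\epsilon\ln(1/\epsilon)}\big).$$
Moreover, for every fixed $\alpha>0$, the right side of (1) tends to infinity while its left side is at most $\alpha$.

*Proof.* For the first claim, divide (11) and (12) by $\gamma$, let $\gamma\downarrow0$, and use (4). For the second, fix any $\gamma'>0$. For small $\epsilon$,
$$\alpha-\tilde C_{\mathrm S}(\alpha)\ge(1-\kappa)\alpha\ge R_1(\gamma'),$$
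because $R_1(\gamma')=O(\epsilon)$. The right side of (1) is then at least $\gamma'$. ∎

By comparison, the strong data processing bound noted in [3, Section 6] gives only $1-\kappa\ge\epsilon$.

We turn to finite sources. Let $P_0$ be a strictly positive distribution on a finite set $A$. Consider source distributions $P_p$ on $A^V$ such that, as $p\downarrow0$,
$$P_p(x,\dots,x)\to P_0(x)\ \text{ for }x\in A,\qquad\frac{P_p(z)}p\to q(z)\in[0,\infty)\ \text{ for non-constant }z.\tag{17}$$
We assume that
$$q(z)=0\quad\text{whenever }z\text{ has three or more distinct entries.}\tag{18}$$
This is automatic if $m=2$ or $|A|=2$. It also holds if the users observe a common variable through independent channels with error probabilities $O(p)$.

Regard a partition $\phi$ of $A$ as the map taking each symbol to its class, and let $H(\phi)$ be its entropy under $P_0$. For $\emptyset\ne C\subsetneq V$, let $b_C(\phi)$ be the sum of $q(z)$ over all $z$ for which $\phi(z_i)$ is constant on $C$ but not on $V$. Define $c(\gamma)$ by the following linear program, whose variables are $r\in\mathbb R^V$ and a distribution $\mu$ on partitions:
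$$\begin{aligned}c(\gamma):=\min\ r(V)\quad\text{subject to}\quad&\textstyle\sum_\phi\mu(\phi)H(\phi)\ge\gamma,\\&\textstyle r(V\setminus C)\ge\sum_\phi\mu(\phi)b_C(\phi)\quad\text{for all }\emptyset\ne C\subsetneq V.\end{aligned}\tag{19}$$
The function $c$ is non-decreasing, continuous and piecewise linear on $[0,H(P_0)]$.

**Theorem 4.** Under (17) and (18), for each fixed $\gamma\in(0,H(P_0))$, the excess entropy $\Delta_p$ of $P_p$ satisfies
$$\lim_{p\downarrow0}\frac{\Delta_p(\gamma)}{p\ln(1/p)}=c(\gamma).$$

*Proof.* *Achievability.* Suppose every user applies $\phi$ to one sample. Then
$$H\big(\phi(Z_i),\,i\in V\bigm|\phi(Z_i),\,i\in C\big)=(b_C(\phi)+o(1))\,p\ln(1/p).$$
Indeed, non-constant values of the conditioning tuple have probability $O(p)$ and contribute $O(p)$. Each constant value has probability bounded away from zero. Its constant extension to $V$ contributes $O(p)$, and a non-constant extension of probability $(\bar q+o(1))p$ contributes $(\bar q+o(1))p\ln(1/p)$.

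Take an optimal $\mu$ in (19) at a rate $\gamma'\in(\gamma,H(P_0))$. Use each $\phi$ on a fraction $\mu(\phi)$ of a sufficiently long block. Conditional entropies add over the samples, so (5) gives
$$R_{\mathrm{CO}}/n\le(c(\gamma')+o(1))\,p\ln(1/p).$$
Also, $I(\tilde Z_V)/n\ge\gamma'-o(1)$. Apply Lemma 1(c), and then let $\gamma'\downarrow\gamma$.

*Converse: reduction to one sample.* For each $p$, use Lemma 1(b) to choose a compression with
$$I(\tilde Z_V)\ge n(\gamma-p),\qquad R_{\mathrm{CO}}\le n\delta,\qquad\delta:=\Delta_p(\gamma)+p.$$
Achievability shows that $\delta=O(p\ln(1/p))$. Let $nr$ be an optimal rate vector in (5), so that $r(V)\le\delta$. All estimates below are uniform in $n$.

Let $T$ be independent and uniform on $\{1,\dots,n\}$, and write $Z_V$ for the sample at time $T$. Define
$$W_i:=(\tilde Z_i,T,Z_V^{T-1}),\qquad\Omega:=\big(T,U_V,(Z_{Vt})_{t\ne T}\big).$$
Then $Z_V\sim P_p$ is independent of $\Omega$, and $W_i$ is a function of $(Z_i,\Omega)$. The use of the other samples as hidden common randomness follows [20]. We claim that
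$$I(W_1\wedge Z_1)\ge\gamma-p-\delta,\tag{20}$$
$$I(W_j\wedge Z_1|W_i)\le\delta,\tag{21}$$
$$I(W_V\wedge Z_V|Z_C)\le r(V\setminus C).\tag{22}$$

For (20), the chain rule and the Markov chain $W_1-Z_1-Z_V$ give $nI(W_1\wedge Z_1)=I(\tilde Z_1\wedge Z_V^n)$. By Lemma 1(a), $H(\tilde Z_1)\ge n(\gamma-p)$ and $H(\tilde Z_1|Z_V^n)=H(\tilde Z_1|Z_V^n,\tilde Z_2)\le n\delta$.

For (21), the chain rule gives
$$nI(W_j\wedge Z_V|W_i)=I(\tilde Z_j\wedge Z_V^n|\tilde Z_i)\le H(\tilde Z_j|\tilde Z_i)\le n\delta.$$

For (22), the Markov chain $\tilde Z_C-Z_C^n-Z_V^n$ gives
$$\begin{aligned}H(\tilde Z_V|\tilde Z_C)&\ge I(\tilde Z_V\wedge Z_V^n|Z_C^n)\\&=\sum_{t=1}^n\big[H(Z_{Vt}|Z_{Ct})-H(Z_{Vt}|\tilde Z_V,Z_C^n,Z_V^{t-1})\big]\ge nI(W_V\wedge Z_V|Z_C).\end{aligned}$$

*Extracting a partition.* Write the posterior distribution of $Z_1$ given $W_i$ as a probability vector $\Lambda_i(Z_i,\Omega)$ on $A$. Compare the posteriors given $W_i$ and given $W_j$ with the posterior given both. Pinsker's inequality and (21) yield
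$$\mathbb E\|\Lambda_i(Z_i,\Omega)-\Lambda_j(Z_j,\Omega)\|_1^2\le8\delta.\tag{23}$$

Fix a small $\tau>0$, on which the implied constants may now depend. Call $\omega$ *good* if $\|\Lambda_i(x,\omega)-\Lambda_1(x,\omega)\|_1\le\tau/4$ for all $i$ and $x$. Each constant tuple has probability bounded away from zero, independently of $\Omega$. Hence (23) shows that $\Omega$ is good with probability $1-O(\delta)$.

Join $x,y\in A$ by an edge if $\|\Lambda_1(x,\omega)-\Lambda_1(y,\omega)\|_1\le\tau$. Let $\phi_\omega$ be the partition into connected components, and let $\mu$ be the law of $\phi_\Omega$.

Within a class $S$, all the vectors $\Lambda_1(x,\omega)$ lie within $|A|\tau$ of one probability vector. Writing $\Lambda[x]$ for the $x$-th entry, we get $\sum_{x\in S}\Lambda_1(x,\omega)[x]\le1+|A|^2\tau$. Jensen's inequality within each class gives
$$I(W_1\wedge Z_1)=\mathbb E\sum_xP_{Z_1}(x)\ln\frac{\Lambda_1(x,\Omega)[x]}{P_{Z_1}(x)}\le\mathbb E\sum_{S\in\phi_\Omega}P_{Z_1}(S)\ln\frac{1+|A|^2\tau}{P_{Z_1}(S)}.$$
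Since $P_{Z_1}\to P_0$, it follows from (20) that
$$\sum_\phi\mu(\phi)H(\phi)\ge\gamma-|A|^2\tau-o(1).\tag{24}$$

*Cost of the partition.* Let $\mathcal E$ be the event that two of the posteriors $\Lambda_i(Z_i,\Omega)$ are more than $\tau/2$ apart. This event is determined by $W_V$, and it has probability $O(\delta)$ by (23). It occurs whenever $\Omega$ is good and $\phi_\Omega$ separates two entries of $Z_V$. Thus, for $P_p(z)>0$,
$$\Pr(\mathcal E|Z_V=z)\ge\mu\{\phi:\phi\text{ separates two entries of }z\}-o(1).\tag{25}$$

With $D_{\mathrm b}$ the binary divergence, (22) and data processing give
$$r(V\setminus C)\ge\sum_zP_p(z)\,D_{\mathrm b}\big(\Pr(\mathcal E|Z_V=z)\,\big\|\,\Pr(\mathcal E|Z_C=z_C)\big).$$
Keep only the terms in which $z_C$ is constant and $z$ is not. For these, $\Pr(\mathcal E|Z_C=z_C)=O(p\ln(1/p))$. Using (25) and $D_{\mathrm b}(s\|t)\ge s\ln(1/t)-\ln2$, we obtain
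$$\frac{r(V\setminus C)}{p\ln(1/p)}\ge\sum_\phi\mu(\phi)\sum_{\substack{z:\ z_C\text{ constant}\\\phi\text{ separates two entries of }z}}q(z)\ -\ o(1).\tag{26}$$

By (18), only tuples with exactly two distinct entries contribute. If $\phi$ separates these two entries, then $z_i$ is constant on $C$ exactly when $\phi(z_i)$ is. So the inner sum in (26) is $b_C(\phi)$.

For small $p$, (24) and (26) therefore give a feasible point of (19) at rate $\gamma-2|A|^2\tau$, after adding $o(1)$ to each coordinate of $r/(p\ln(1/p))$. Hence
$$\liminf_{p\downarrow0}\frac{\Delta_p(\gamma)}{p\ln(1/p)}\ge c(\gamma-2|A|^2\tau).$$
Let $\tau\downarrow0$ to complete the proof. ∎

**Example 2.** In Example 1, the only non-trivial partition has $b_{\{1\}}=b_{\{2\}}=1$. Thus $c(\gamma)=2\gamma/\ln2$, which matches the scheme given there.

Now let each of $m$ users observe a common uniform bit through an independent binary symmetric channel with crossover probability $p$. The non-trivial partition has $b_C=m$ for $|C|=1$, and $b_C=m-|C|$ otherwise. When it has weight one, summing the singleton constraints in (19) gives $r(V)\ge m^2/(m-1)$. This is attained by $r_i=m/(m-1)$. Therefore, for fixed $m$ and $0<\gamma<\ln2$,
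$$\Delta_p(\gamma)=\Big(\frac{m^2}{m-1}\cdot\frac\gamma{\ln2}+o(1)\Big)\,p\ln\frac1p.$$

## 6 Conclusion and Extensions

Small noise can destroy the Gács–Körner common information, but for the sources studied here the compressed secrecy capacity changes gradually. At a fixed key rate, the excess entropy has order $\sqrt{\epsilon\ln(1/\epsilon)}$ for a fixed number of scalar Gaussian users. For finite sources satisfying (17) and (18), it is $(c(\gamma)+o(1))\,p\ln(1/p)$. Corollary 1 shows that compressing before discussion can cost far more than limiting the discussion itself.

Three questions remain open. The Gaussian results determine the excess only up to constant factors, which we have not optimized, and we do not know whether a limiting constant exists. The two bounds in Theorem 2 differ by a factor linear in $m$; a version of Lemma 3 with many branches might narrow this gap. Finally, the upper bound in Theorem 4 does not use (18), and we have not determined whether block codes can improve on it when (18) fails.
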